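\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\Th}{T^{\rm high}}
\newcommand{\muloc}{\mu_{\rm loc}}

\begin{document}

\title{A two-thirds law for the smoothing factor of stencil-based\\
$\sigma$-Uzawa relaxation for the Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far mass-based $\sigma$-Uzawa relaxation for the marker-and-cell discretization of the Stokes equations can be improved by changing the stencils that approximate the inverse Laplacian. The measure is the smoothing factor of local Fourier analysis, on uniform two-dimensional meshes with standard coarsening. When both velocity components use the same stencil, the optimal Uzawa factor is the square root of the optimal scalar one. An example is the value $\sqrt{1/3}$ found by He for the bilinear mass stencil. We show that the exponent becomes $2/3$ when each component has its own stencil. Over all pairs of $(2r+1)\times(2r+1)$ stencils and all scalar relaxation parameters, the optimal smoothing factor lies between $\frac1{27}(2-\sqrt3)^{2r/3}$ and $160\,(2-\sqrt3)^{2r/3}$, while a common stencil gives only the order $(2-\sqrt3)^{r/2}$. The stencils are explicit. The same exponential rate is optimal in every dimension $d\ge2$. We also give a pair of nine-point stencils with smoothing factor exactly $\sqrt{1/7}\approx0.378$. The best common nine-point stencil gives $0.399$, and no nine-point pair with the symmetries of the grid reaches $0.349$.
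\end{abstract}

\section{Introduction}\label{sec:intro}

Uzawa relaxation \cite{MMN} is one of the cheapest multigrid smoothers for the Stokes equations. A sweep relaxes the momentum equations and then corrects the pressure by a multiple of the divergence. Its weakness is a square root. For the marker-and-cell (MAC) scheme, He and MacLachlan \cite{HM} showed by local Fourier analysis (LFA) that Jacobi-based $\sigma$-Uzawa relaxation has optimal smoothing factor $\sqrt{3/5}$, against $3/5$ for distributive and Braess--Sarazin relaxation. He \cite{He21} replaced the Jacobi step by a multiplication with the bilinear mass stencil, following \cite{GH}, and obtained $\sqrt{1/3}$ against $1/3$. For coarsening by three the values are $\sqrt{17/47}$ and $17/47$ \cite{He22}. The square root of the scalar smoothing factor also enters the earlier bound of Gaspar, Notay, Oosterlee and Rodrigo \cite{GNOR}, who obtained $0.5$ with symmetric Gauss--Seidel sweeps.

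It is suggested in \cite{He21} that other approximate inverses might do better than the mass stencil. For the scalar Laplacian, He, Liu and Wang \cite{HLW} have since found the best nine-point stencil, whose smoothing factor is $(9+8\sqrt{10})/215\approx0.1595$. Inside $\sigma$-Uzawa relaxation it gives the square root, $0.399$. It is natural to expect that the best Uzawa smoother is always obtained in this way.

We show that this is not so, and we find the correct exponent. The algorithm is that of \cite{He21}, except that the two velocity components may use different stencils. A common stencil has to do two jobs with the same accuracy: it inverts the Laplacian, and it makes the approximate Schur complement close to the identity. A pair of stencils can do the second job much more accurately than the first.

Let $\mu_s(r)$ be the optimal scalar smoothing factor over all constant-coefficient $(2r+1)\times(2r+1)$ stencils. Let $\mu_U(r)$ be the optimal smoothing factor of $\sigma$-Uzawa relaxation over all pairs of such stencils, all scalar pressure weights and all damping parameters. For uniform two-dimensional meshes and standard coarsening, our main result is
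\[
 \frac1{27}\,(2-\sqrt3)^{2r/3}\le\mu_U(r)\le160\,(2-\sqrt3)^{2r/3},\qquad r\ge1 .
\]
Equivalently, $\mu_U(r)$ equals $\mu_s(r)^{2/3}$ up to absolute constants, whereas a common stencil gives $\mu_s(r)^{1/2}$. For undamped sweeps, the lower bound remains valid with an arbitrary translation-invariant pressure preconditioner and with stencils that change from sweep to sweep. In every dimension $d\ge2$ we prove $\mu_U(r)^{1/r}\to(2-\sqrt3)^{2/3}$. The square root is already beaten with the sparsity pattern of \cite{He21}: an explicit nine-point pair has smoothing factor $\sqrt{1/7}$. We are not aware of an earlier analysis that exploits different stencils for the velocity components in this way.

The paper is organized as follows. Section~\ref{sec:disc} describes the discretization and the relaxation scheme. Section~\ref{sec:smooth} contains the smoothing analysis. Section~\ref{sec:cost} compares costs and smoothing factors, and Section~\ref{sec:concl} concludes.

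\section{Discretization and relaxation schemes}\label{sec:disc}

The Stokes equations for a velocity $\bu=(u,v)^T$ and a pressure $p$ are
\[
 -\triangle\bu+\nabla p=\boldsymbol f,\qquad\nabla\cdot\bu=0 .
\]
On a square mesh of size $h$, the MAC scheme \cite{TOS} stores $p$ at cell centers, $u$ on vertical edges and $v$ on horizontal edges. It leads to a linear system with matrix
\[
 \mathcal L=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad
 A=\begin{pmatrix}A_s&0\\0&A_s\end{pmatrix},\qquad
 A_s=\frac1{h^2}\begin{bmatrix}&-1&\\-1&4&-1\\&-1&\end{bmatrix},
\]
where $B^T$ is the gradient formed from differences of adjacent pressures, and $-B$ is the discrete divergence.

\subsection{Relaxation schemes}

A \emph{stencil of radius $r$} is a convolution operator with real coefficients supported in $\{-r,\dots,r\}^2$. No symmetry or definiteness is assumed. Given stencils $Q_1,Q_2$ and real numbers $\sigma,\omega$, we put $C^{-1}={\rm diag}(Q_1,Q_2)$. Only $C^{-1}$ is ever applied, so it need not be invertible. One sweep of \emph{$\sigma$-Uzawa relaxation} is
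\begin{equation}\label{eq:sweep}
 \hat\bu=\bu+C^{-1}(\boldsymbol f-A\bu-B^Tp),\qquad
 \hat p=p+\sigma B\hat\bu,\qquad
 (\bu,p)\leftarrow(1-\omega)(\bu,p)+\omega(\hat\bu,\hat p).
\end{equation}
Its error-propagation operator is
\begin{equation}\label{eq:S}
 \mathcal S=(1-\omega)I+\omega\,\mathcal U,\qquad
 \mathcal U=\begin{pmatrix}I&0\\\sigma B&I\end{pmatrix}
 \begin{pmatrix}I-C^{-1}A&-C^{-1}B^T\\0&I\end{pmatrix}.
\end{equation}
We call the sweep \emph{undamped} if $\omega=1$. The mass-based scheme of \cite{He21}, with its three parameters $\alpha,\sigma,\omega$, is the case
\[
 Q_1=Q_2=\frac{h^2}{36\alpha}\begin{bmatrix}1&4&1\\4&16&4\\1&4&1\end{bmatrix}.
\]
In \eqref{eq:sweep} the parameter $\alpha$ is absorbed into the stencils.

\section{Smoothing analysis}\label{sec:smooth}

We use LFA as in \cite{TOS,HM} and mark symbols with a tilde. For a frequency $\bt=(\theta_1,\theta_2)$, taken modulo $2\pi$, let
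\[
 s_j=\sin^2(\theta_j/2),\qquad m=s_1+s_2,\qquad t_j=s_j/m\quad(\bt\ne0).
\]
Then $t_1+t_2=1$, $\widetilde A_s=4m/h^2$ and $\widetilde B=-\frac{2i}h(\sin\frac{\theta_1}2,\sin\frac{\theta_2}2)$. The closure of the set of high frequencies for standard coarsening is
\[
 \Th=\{\bt:\max(s_1,s_2)\ge1/2\}.
\]
We write
\[
 \widetilde Q_j=\frac{h^2}4\,q_j,\qquad m_j=\widetilde Q_j\widetilde A_s=mq_j,\qquad e_j=1-m_j .
\]
Any real polynomial $q_j$ of degree at most $r$ in each of $s_1,s_2$ defines a symmetric stencil of radius $r$. Throughout, $r\ge1$, $T_n$ is the Chebyshev polynomial of degree $n$, and
\[
 \tau=2-\sqrt3 .
\]

\begin{definition}
The smoothing factor $\muloc$ of a relaxation scheme is the supremum over $\bt\in\Th$ of the spectral radius of its error-propagation symbol.
\end{definition}

\begin{definition}
We denote by $\mu_U(r)$ the infimum of $\muloc$ for \eqref{eq:sweep} over all stencils $Q_1,Q_2$ of radius $r$ and all $\sigma,\omega\in\mathbb R$, and by $\mu_C(r)$ the same infimum under the constraint $Q_1=Q_2$. The scalar optimum is
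$\mu_s(r)=\inf_Q\max_{\Th}|1-\widetilde Q\widetilde A_s|$, taken over stencils $Q$ of radius $r$.
\end{definition}

We begin with four elementary lemmas.

\begin{lemma}\label{lem:char}
Let $\bt\ne0$ and $\psi(z;e)=(z-1)(z-e)+\sigma(1-e)z$. The characteristic polynomial of $\widetilde{\mathcal U}$ is
\begin{equation}\label{eq:chi}
 \chi(z)=t_1(z-e_2)\,\psi(z;e_1)+t_2(z-e_1)\,\psi(z;e_2).
\end{equation}
In particular $\det\widetilde{\mathcal U}=e_1e_2$. With $\bar m=t_1m_1+t_2m_2$, the eigenvalues of $\widetilde{\mathcal S}$ are $1-\omega\lambda$, where
\begin{equation}\label{eq:lambda}
 \lambda^3-(m_1+m_2+\sigma\bar m)\lambda^2+\big((1+\sigma)m_1m_2+\sigma\bar m\big)\lambda-\sigma m_1m_2=0 .
\end{equation}
If $t_2=0$ or $m_1=m_2$, this cubic is $(\lambda-m_2)\big(\lambda^2-(1+\sigma)m_1\lambda+\sigma m_1\big)$. In that case one eigenvalue of $\widetilde{\mathcal S}$ is $1-\omega m_2$, and the other two have product $1-\kappa m_1$, where $\kappa=\omega(1+\sigma-\omega\sigma)$. The same holds with the indices exchanged.
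\end{lemma}

\begin{proof}
Multiply $zI-\widetilde{\mathcal U}$ by the inverse of the first factor in \eqref{eq:S}, which has determinant one. A Schur complement then gives
\begin{equation}\label{eq:schur}
 \chi(z)=\det\begin{pmatrix}{\rm diag}(z-e_j)&\widetilde{C^{-1}}\widetilde B^{*}\\-\sigma z\widetilde B&z-1\end{pmatrix}
 =\prod_j(z-e_j)\cdot\Big(z-1+\sigma z\sum_j\frac{t_j(1-e_j)}{z-e_j}\Big).
\end{equation}
This is \eqref{eq:chi}, because $t_1+t_2=1$. The remaining statements follow from the substitution $z=1-\lambda$, since $\psi(1-\lambda;e_j)=\lambda^2-(1+\sigma)m_j\lambda+\sigma m_j$.
\end{proof}

\begin{lemma}\label{lem:cheb}
Let $f=1-mg$, where $g$ is a trigonometric polynomial and $f$ has degree at most $n$ in $\theta_2$. Then $\max_{\Th}|f|\ge1/T_n(2)\ge\tau^n$.
\end{lemma}

\begin{proof}
The line $\theta_1=\pi/2$ lies in $\Th$, and $m=(2-\cos\theta_2)/2$ on it. The real part of the even part of $f(\pi/2,\cdot)$ is therefore $P(\cos\theta_2)$, where $P$ is a real polynomial with $\deg P\le n$ and $P(2)=1$. Chebyshev's extremal property gives $1\le T_n(2)\max_{[-1,1]}|P|$. Finally, $T_n(2)=(\tau^n+\tau^{-n})/2\le\tau^{-n}$.
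\end{proof}

The next lemma is the classical Schur--Cohn--Jury test for cubics. We include a proof because we need it for a closed disk.

\begin{lemma}\label{lem:jury}
Let $\chi(z)=z^3-c_1z^2+c_2z-c_3$ have real coefficients and roots $z_1,z_2,z_3$, and let $|c_3|<\rho^3$. All roots lie in $|z|\le\rho$ if and only if $\chi(\rho)\ge0$, $\chi(-\rho)\le0$ and
\[
 J:=\prod_{j<k}(\rho^2-z_jz_k)=\rho^6-c_2\rho^4+c_1c_3\rho^2-c_3^2\ge0 .
\]
\end{lemma}

\begin{proof}
Necessity is clear. For sufficiency, scale so that $\rho=1$. Suppose that $z_2=\bar z_1$ is not real. The two sign conditions put $z_3$ in $[-1,1]$. Also $J=(1-|z_1|^2)|1-z_1z_3|^2$ with $z_1z_3\ne1$, so $|z_1|\le1$. Now suppose that all roots are real and $z_1>1$. Since $\chi(1)\ge0$, another root satisfies $z_2\ge1$. Then $|z_1z_3|,|z_2z_3|\le|c_3|<1<z_1z_2$, so $J<0$, a contradiction. A root below $-1$ is excluded in the same way.
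\end{proof}

In \eqref{eq:chi}, the coefficient $c_3=e_1e_2$ does not depend on $t_2=1-t_1$. Hence, for fixed real $e_1,e_2$, \emph{all three test quantities of Lemma~\ref{lem:jury} are affine functions of $t_2$}. A first consequence is a convergence condition of the kind familiar for inexact Uzawa iterations \cite{BPV}.

\begin{lemma}\label{lem:stable}
Let $\omega=1$ and $\sigma>0$. At any frequency where $0<m_1,m_2<4/(2+\sigma)$, the spectral radius of $\widetilde{\mathcal S}$ is less than one.
\end{lemma}

\begin{proof}
We have $|\psi(0;e_j)|=|e_j|<1$, $\psi(1;e_j)=\sigma m_j>0$ and $\psi(-1;e_j)=4-(2+\sigma)m_j>0$. So for $t_2=0$ and for $t_2=1$, all roots of \eqref{eq:chi} lie in $|z|<\rho$ for some $\rho<1$. The conditions of Lemma~\ref{lem:jury} hold at these two endpoints, and hence for every $t_2\in[0,1]$.
\end{proof}

\subsection{Uzawa relaxation with a common stencil}

We first record the square-root law, which is our baseline. Its mechanism is that of \cite{GNOR,HM,He21}, and we claim no novelty for it.

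\begin{lemma}\label{lem:common}
We have $\mu_C(r)=\sqrt{\mu_s(r)}$ and $\mu_s(r)\ge\tau^{r+1}$.
\end{lemma}

\begin{proof}
If $Q_1=Q_2$, Lemma~\ref{lem:char} gives $\muloc^2\ge\max_{\Th}|1-\kappa m_1|\ge\mu_s(r)$.

Conversely, take a stencil with scalar smoothing factor $\mu<1$. Passing to its symmetric part, we may assume that $e=e_1=e_2\in[-\mu,\mu]$ on $\Th$. For $\omega=1$ and $\sigma=(1-\mu)/(1+\mu)$,
\[
 \psi(z;e)=z^2-\frac{2(e+\mu)}{1+\mu}\,z+e,\qquad
 \psi(\pm\sqrt\mu;e)=(e+\mu)\Big(1\mp\frac{2\sqrt\mu}{1+\mu}\Big)\ge0 .
\]
Together with $|e|\le\mu$, this places the roots of $\chi=(z-e)\psi(z;e)$ in $|z|\le\sqrt\mu$. The bound on $\mu_s(r)$ is Lemma~\ref{lem:cheb}.
\end{proof}

\begin{remark}\label{rem:hlw}
By \cite[Theorem 3.1]{HLW}, the optimal scalar smoothing factor among nine-point stencils with all the symmetries of the square is $(9+8\sqrt{10})/215$. Averaging a stencil over these symmetries does not increase its scalar factor, so this number is $\mu_s(1)$. Thus $\mu_C(1)\approx0.3994$. This limit applies in particular to the element-wise Vanka stencil of \cite{GH}, which is proposed in \cite{He21} as a possible improvement.
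\end{remark}

\subsection{Uzawa relaxation with two nine-point stencils}

Consider the pair
\begin{equation}\label{eq:nine}
 Q_1=\frac{3h^2}{896}\begin{bmatrix}7&22&7\\18&84&18\\7&22&7\end{bmatrix},\qquad
 Q_2=\frac{3h^2}{896}\begin{bmatrix}7&18&7\\22&84&22\\7&18&7\end{bmatrix},
\end{equation}
where rows run in the direction of the first coordinate. In this subsection we use the variables $x=2s_1=1-\cos\theta_1$ and $y=2s_2=1-\cos\theta_2$, which range over $[0,2]$.

\begin{theorem}\label{thm:nine}
With the stencils \eqref{eq:nine}, $\sigma=\frac34$ and $\omega=1$, the smoothing factor of $\sigma$-Uzawa relaxation is
\[
 \muloc=\sqrt{1/7}\approx0.378<\mu_C(1).
\]
Moreover, $\widetilde{\mathcal S}(\bt)$ has spectral radius less than one for every $\bt\ne0$.
\end{theorem}

\begin{proof}
The symbols are $m_1=\frac3{112}N(x,y)$ and $m_2=\frac3{112}N(y,x)$, where
\[
 N(x,y)=(x+y)(48-16x-18y+7xy).
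\]

\emph{Step 1: bounds for $N$.} The second factor of $N$ is bilinear and is positive at the corners of $[0,2]^2$. So $N>0$ away from the origin. Put $x+y=2+b$ and $x-y=\delta$, so that $|b|\le2$. Since $\delta-\frac74\delta^2\le\frac17$,
\[
 N=42+b-\tfrac{13}2b^2+\tfrac74b^3+(2+b)\big(\delta-\tfrac74\delta^2\big)
 \le42+\tfrac27+\tfrac87b-3b^2\le42+\tfrac27+\tfrac{16}{147}<\tfrac{128}3 .
\]
Thus $0<m_j<\frac87$ for $\bt\ne0$, and Lemma~\ref{lem:stable} proves the last assertion.

For high frequencies we may assume, by symmetry, that $1\le x\le2$ and $0\le y\le x$. Then
\[
 N(x,0)-32=16(x-1)(2-x)\ge0,\qquad N(x,x)-32=2(2-x)(20x-7x^2-8)\ge0 .
\]
As a function of $y$, $N$ is quadratic with leading coefficient $7x-18\le-4$. Hence $N(x,y)-32\ge4y(x-y)$.

Set $E_j=7e_j$ and $\Delta=E_2-E_1$. We have $1-E_1=\frac3{16}(N(x,y)-32)$, $\Delta=\frac38(x^2-y^2)$ and $t_2=y/(x+y)$. The bounds above become
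\begin{equation}\label{eq:E}
 -1\le E_1\le1,\qquad0\le\Delta\le\tfrac32,\qquad2t_2\Delta\le1-E_1 .
\end{equation}
In particular $-1\le E_2\le\frac52$.

\emph{Step 2: the sign conditions.} We apply Lemma~\ref{lem:jury} with $\rho=\sqrt{1/7}$. Since $|e_j|\le\frac5{14}<\rho$, we have $|c_3|\le\frac17\cdot\frac5{14}<\rho^3$. For $\sigma=\frac34$,
\[
 \psi(z;e_j)=z^2-\tfrac14(1+E_j)z+\tfrac17E_j,\qquad
 \psi(\pm\rho;e_j)=(1+E_j)\big(\tfrac17\mp\tfrac\rho4\big)\ge0 .
\]
By \eqref{eq:chi}, $\chi(\rho)\ge0\ge\chi(-\rho)$.

\emph{Step 3: the condition $J\ge0$.} Fix $E_1,E_2$ and regard $J$ as an affine function of $t_2$. At $t_2=0$ and $t_2=1$ the cubic factors, and the product formula for $J$ gives
\begin{gather*}
 7^4J(t_2)=(1-t_2)(1-E_1)W(E_1,E_2)+t_2(1-E_2)W(E_2,E_1),\\
 W(X,Y)=7-\tfrac74(1+X)Y+XY^2 .
\end{gather*}
The function $W$ is affine in $X$, with $W(-1,Y)=7-Y^2$ and $W(1,Y)=7-\frac72Y+Y^2$. It is therefore positive for $|X|\le1$ and $|Y|\le\frac52$. This settles the case $E_2\le1$, and it shows that $J(0)\ge0$ in all cases.

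Let $E_2>1$. Then $\Delta>0$, and \eqref{eq:E} gives $0\le t_2\le t^*:=(1-E_1)/(2\Delta)$. It suffices to show that $J(t^*)\ge0$. Using $W(E_2,E_1)-W(E_1,E_2)=\Delta(\frac74-E_1E_2)$, we find
\begin{align*}
 7^4J(t^*)&=\frac{1-E_1}2\Big[W(E_1,E_2)-(E_2-1)\big(\tfrac74-E_1E_2\big)\Big]\\
 &=\frac{1-E_1}2\Big[\tfrac72\big(\tfrac52-E_2\big)+E_1E_2\big(2E_2-\tfrac{11}4\big)\Big].
\end{align*}
If $1<E_2\le\frac32$, the last bracket is at least $\frac72-\frac98>0$. If $E_2\ge\frac32$, then $E_1=E_2-\Delta\ge0$ and both of its terms are nonnegative.

Hence $\muloc\le\sqrt{1/7}$. At $\bt=(\pi,\pi)$ we have $e_1=e_2=\frac17$, and the roots of $\psi=z^2-\frac12z+\frac17$ have modulus $\sqrt{1/7}$.
\end{proof}

Each stencil in \eqref{eq:nine} has scalar smoothing factor $\frac5{14}$, which is worse than that of the mass stencil. The gain comes from the way the two work together. Within its symmetry class, the pair is close to optimal.

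\begin{theorem}\label{thm:ninelower}
Let $Q_1$ be a nine-point stencil that is invariant under both coordinate reflections, and let $Q_2$ be obtained from $Q_1$ by exchanging the coordinates. Then $\muloc>0.349$ for all $\sigma,\omega\in\mathbb R$.
\end{theorem}

\begin{proof}
Assume that $\rho=\muloc<1$. The function $m_1(x,y)$ is $x+y$ times a real bilinear function, so
\begin{equation}\label{eq:four}
 8m_1(1,0)+m_1(2,2)+2m_1(0,2)=8m_1(1,1).
\end{equation}
These four points are high frequencies. By Lemma~\ref{lem:char}, $|1-\kappa m_1|\le\rho^2$ at $(1,0)$, $(2,2)$ and $(1,1)$, and $|1-\omega m_1|\le\rho$ at $(0,2)$ and $(1,1)$. Dividing \eqref{eq:four} by $m_1(1,1)\neq0$ gives
\[
 9\,\frac{1-\rho^2}{1+\rho^2}+2\,\frac{1-\rho}{1+\rho}\le8 .
\]
The left side decreases with $\rho$ and exceeds $8.01$ at $\rho=0.349$.
\end{proof}

\subsection{Lower bounds for stencils of any radius}

The pressure update has determinant one, so three eigenvalues must share the product $e_1e_2$ of two scalar errors. This is the source of the exponent $2/3$. Bounding a spectral radius by a determinant is the idea behind Kahan's classical bound for SOR; see \cite{Varga}. Damping changes the determinant, so we must also show that a good smoother is almost undamped.

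\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For all stencils $Q_1,Q_2$ of radius $r$ and all $\sigma,\omega\in\mathbb R$, we have $\muloc\ge\frac1{27}\tau^{2r/3}$.
\item[(b)] Consider $\nu$ consecutive undamped sweeps. Each may have its own stencils of radius $r$, and in each $\sigma$ may be replaced by an operator with an arbitrary symbol $\sigma(\bt)$. The smoothing factor of their product satisfies $\muloc^{1/\nu}\ge\tau^{2(r+1)/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(b) By \eqref{eq:S}, the determinant of the $3\times3$ symbol is a product of $2\nu$ factors $1-mq$, each of degree at most $r+1$ in $\theta_2$. Lemma~\ref{lem:cheb} gives $\muloc^3\ge\tau^{2\nu(r+1)}$.

(a) Let $\rho=\muloc$. We may assume that $\rho\le\frac1{21}$, since otherwise the claim is trivial. Put $\eta=\rho/(1-\rho)\le\frac1{20}$. At a high frequency every root of \eqref{eq:lambda} satisfies $|1-\omega\lambda|\le\rho$. Hence $\omega\ne0$, $\sigma m_1m_2\ne0$, and the three numbers $\xi=1/(\omega\lambda)$ satisfy $|\xi-1|\le\eta$.

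At $\bt=(\pi,0)$, two of the roots solve $\lambda^2-(1+\sigma)m_1\lambda+\sigma m_1=0$. Adding their reciprocals gives
\[
 \frac{1+\sigma}\sigma=\omega b,\qquad b=2+\delta_0,\qquad|\delta_0|\le2\eta .
\]
At $\bt=(\pi,\pi)$ we have $m_1+m_2=2\bar m$. Let $X_1$ and $X_2$ be the first two elementary symmetric functions of the three numbers $\xi$ at this frequency. Then
\[
 X_1=3+\delta_1,\qquad X_2=3+2\delta_1+\delta_2,\qquad|\delta_1|\le3\eta,\quad|\delta_2|\le3\eta^2 .
\]
On the other hand, Vieta's formulas for \eqref{eq:lambda} give
\[
 \omega X_1=\omega b+\frac{\bar m}{m_1m_2},\qquad
 \omega^2X_2=\frac{2+\sigma}\sigma\,\frac{\bar m}{m_1m_2}=(2\omega b-1)\frac{\bar m}{m_1m_2}.
\]
Eliminating $\bar m/(m_1m_2)$ yields $X_2=(2b-1/\omega)(X_1-b)$. Therefore
\[
 \Big|\frac1\omega-1\Big|
 =\Big|\frac{(\delta_1-\delta_0)(1+2\delta_0)-\delta_2}{1+\delta_1-\delta_0}\Big|
 \le\frac{5\eta+23\eta^2}{1-5\eta}\le8.2\,\eta\le9\rho .
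\]
In particular $|1/\omega|\le2$. Since $\mathcal U=(1-1/\omega)I+\mathcal S/\omega$, the undamped sweep $\mathcal U$ has smoothing factor at most $11\rho$. Part (b) gives $11\rho\ge\tau^{2/3}\tau^{2r/3}$, and $\tau^{2/3}>0.41>\frac{11}{27}$.
\end{proof}

\subsection{Stencils that attain the lower bound}

Take $\sigma=\omega=1$. Expanding \eqref{eq:chi} gives
\begin{equation}\label{eq:cubic}
 \chi(z)=z^3-(e_1+e_2+F)z^2+(2e_1e_2+F)z-e_1e_2,
\end{equation}
where
\[
 F=t_1e_1+t_2e_2=1-s_1q_1-s_2q_2
\]
is the symbol of $I-BC^{-1}B^T$. We shall make $e_j=O(\tau^r)$ and, at the same time, $F=O(\tau^{4r/3})$. A common stencil cannot do this, because it has $F=e_1$.

Let
\[
 \beta=(1-s_1)(1-s_2),\qquad w=\sqrt{1-\beta}.
\]
The function $\beta$ is the symbol of the full-weighting stencil, and $0\le\beta\le\frac12$ on $\Th$. Also $w^2=m-s_1s_2\ge\max(s_1,s_2)$. The construction rests on the identity
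\begin{equation}\label{eq:key}
 (w+s_1)(w+s_2)=m(1+w).
\end{equation}
For independent variables $s\in[0,1]$ and $\beta\in[0,1)$, define
\[
 g(s,\beta)=\frac{1+w}{2w^2(w+s)} .
\]
By \eqref{eq:key}, $G:=g(s_1,\beta)-g(s_2,\beta)$ equals $(s_2-s_1)/(2mw^2)$ for $\bt\ne0$. This gives two decompositions of the inverse Laplacian,
\begin{equation}\label{eq:split}
 \frac1m=\frac{1-s_2/2}{1-\beta}+s_2G=\frac{1-s_1/2}{1-\beta}-s_1G .
\end{equation}
We use the first for $u$ and the second for $v$. Any error made in approximating $G$ then cancels in $s_1q_1+s_2q_2$.

\begin{lemma}\label{lem:g}
There are coefficients $c_{kl}\ge0$ such that
\[
 g(s,\beta)=\sum_{k,l\ge0}c_{kl}\,T_k(1-2s)\,T_l(4\beta-1),
\]
with absolute and uniform convergence on $[0,1]\times[0,\beta_0]$ for every $\beta_0<1$. They satisfy
$\sum_{k+l\ge r}c_{kl}\le13\,\tau^r$.
\end{lemma}

\begin{proof}
The functions $1-w$, $1/w$ and $1/w^2$ are power series in $\beta$ with nonnegative coefficients, and
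\[
 \frac1{w+s}=\sum_{n\ge0}2^{-n-1}\big((1-w)+(1-s)\big)^n .
\]
So $g$ is a power series in $1-s$ and $\beta$ with nonnegative coefficients, and it converges on $[0,1]\times[0,1)$. Now $1-s=\frac12(1+(1-2s))$ and $\beta=\frac14(1+(4\beta-1))$, and every power of $1+\xi$ is a nonnegative combination of the $T_k(\xi)$. This gives an expansion with $c_{kl}\ge0$. For $\frac12\le\beta_0<1$, its terms are dominated on $[0,1]\times[0,\beta_0]$ by their values at $(0,\beta_0)$. These values are nonnegative and sum to $g(0,\beta_0)$, which justifies the rearrangement and proves the stated convergence.

To bound the coefficients, restrict $g$ to $1-2s=4\beta-1=\xi=\cos\varphi$. There $4w^2=3-\xi$ and $s=2w^2-1$, so $w+s=(2w-1)(w+1)$. Hence
\[
 \sum_{k,l}c_{kl}\cos k\varphi\,\cos l\varphi=\frac1{2w^2(2w-1)}=\frac{2K(\xi)}{2-\xi},\qquad
 K(\xi)=\frac1{\sqrt{3-\xi}}+\frac1{3-\xi}.
\]
The coefficient of $e^{in\varphi}$ on the left is at least $\frac14\sum_{k+l=n}c_{kl}$. On the right, write $K(\cos\varphi)=\sum_{j\in\mathbb Z}K_je^{ij\varphi}$. We have $K_j\ge0$, because $K$ has nonnegative Taylor coefficients. This Laurent series converges for $3-2\sqrt2<|e^{i\varphi}|<3+2\sqrt2$. At $e^{i\varphi}=1/\tau$ it gives $\sum_jK_j\tau^{-j}=K(2)=2$. Since $(2-\cos\varphi)^{-1}=3^{-1/2}\sum_j\tau^{|j|}e^{ij\varphi}$, we obtain
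\[
 \frac14\sum_{k+l=n}c_{kl}\le\frac2{\sqrt3}\sum_jK_j\tau^{|n-j|}
 \le\frac2{\sqrt3}\,\tau^n\sum_jK_j\tau^{-j}=\frac4{\sqrt3}\,\tau^n .
\]
Sum over $n\ge r$ and note that $16/(\sqrt3(1-\tau))<13$.
\end{proof}

Define the polynomials
\[
 F_r(\beta)=\frac{T_r(4\beta-1)}{T_r(3)},\qquad R_r(\beta)=\frac{1-F_r(\beta)}{1-\beta},
\]
\[
 G_r=\sum_{k+l<r}c_{kl}\big(T_k(1-2s_1)-T_k(1-2s_2)\big)T_l(4\beta-1).
\]
Since $\beta$ is bilinear, $R_r(\beta)$ and $G_r$ have degree at most $r-1$ in each of $s_1,s_2$. Thus
\begin{equation}\label{eq:q}
 q_1=(1-s_2/2)R_r(\beta)+s_2G_r,\qquad q_2=(1-s_1/2)R_r(\beta)-s_1G_r
\end{equation}
define symmetric stencils of radius $r$. Exchanging the coordinates takes one to the other.

\begin{theorem}\label{thm:upper}
With the stencils \eqref{eq:q} and $\sigma=\omega=1$, we have $|e_1|,|e_2|\le56\,\tau^r$ on $\Th$, and
\[
 \muloc\le160\,\tau^{2r/3}.
\]
\end{theorem}

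\begin{proof}
From \eqref{eq:q}, $s_1q_1+s_2q_2=(1-\beta)R_r(\beta)$, so $F=F_r(\beta)$. On $\Th$ it follows that
\begin{equation}\label{eq:F}
 |F|\le1/T_r(3)\le2(3-2\sqrt2)^r\le2\tau^{4r/3}.
\end{equation}
The last step holds because
\begin{equation}\label{eq:margin}
 (2+\sqrt3)^4=97+56\sqrt3<194<197<99+70\sqrt2=(3+2\sqrt2)^3 .
\end{equation}
Subtracting \eqref{eq:q} from \eqref{eq:split} gives, for all $\bt\ne0$,
\begin{equation}\label{eq:e1}
 e_1=\frac m{w^2}(1-s_2/2)F+ms_2(G-G_r),
\end{equation}
and similarly for $e_2$. We have $m\le2w^2\le2$. On $\Th$, Lemma~\ref{lem:g} gives $|G-G_r|\le26\tau^r$. Hence $|e_j|\le2|F|+52\tau^r\le56\tau^r$.

Put $\varepsilon=\tau^{2r/3}\le1$. The coefficients of $z^2$, $z$ and $1$ in \eqref{eq:cubic} are bounded in modulus by $114\varepsilon$, $6274\varepsilon^2$ and $3136\varepsilon^3$. Since
\[
 \frac{114}{160}+\frac{6274}{160^2}+\frac{3136}{160^3}<1,
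\]
there is no root with $|z|\ge160\varepsilon$.
\end{proof}

The smoothing factor ignores low frequencies, so one might suspect that the gain is paid for there. For large $r$, no low frequency becomes unstable.

\begin{theorem}\label{thm:low}
For all sufficiently large $r$, the symbols \eqref{eq:q} are positive everywhere, and with $\sigma=\omega=1$ the spectral radius of $\widetilde{\mathcal S}(\bt)$ is less than one for every $\bt\ne0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:stable}, it suffices to show that $q_j>0$ and $m_j<\frac43$. Let $r\ge4$, and suppose first that $\beta\ge\frac12$. The zeros $\beta_i$ of $T_l(4\beta-1)$ lie in $(0,\frac12)$, so
\begin{equation}\label{eq:prod}
 (1-2w^2)^l\le\frac{T_l(4\beta-1)}{T_l(3)}=\prod_{i=1}^l\Big(1-\frac{w^2}{1-\beta_i}\Big)\le(1-w^2)^l .
\end{equation}
Let $\Gamma(\beta)=\sum_{k+l<r}c_{kl}T_l(4\beta-1)$. This function is nondecreasing on $[\frac12,1]$. We have $|G_r|\le2\Gamma(\beta)$ and $\Gamma(\beta)\le g(0,\beta)\le w^{-3}$. Recall also that $s_j\le w^2$.

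If $w^2\ge1/r$, then \eqref{eq:prod} gives $F_r\le\frac12$. So $R_r\ge1/(2w^2)$ and $s_j|G_r|\le2/w\le4wR_r$.

If $w^2<1/r$, the convexity of $F_r$ on $[\frac12,1]$ gives $R_r(\beta)\ge R_r(1-1/r)\ge r/2$. By \eqref{eq:prod},
\[
 \Gamma(\beta)\le\Gamma(1)\le(1-2/r)^{-r}\,\Gamma(1-1/r)\le16r^{3/2}.
\]
So $s_j|G_r|\le32r^{1/2}\le64r^{-1/2}R_r$.

Consequently, if $w\le2^{-8}$ and $r$ is large, then $s_j|G_r|\le\frac14R_r$, and hence $0<\frac14R_r\le q_j\le\frac54R_r$. Since $m\le w^2+w^4$ and $w^2R_r\le1$, we get $m_j\le\frac54(1+w^2)<\frac43$. On the remaining set $w\ge2^{-8}$, we have $e_j\to0$ uniformly as $r\to\infty$, by \eqref{eq:F}, \eqref{eq:e1}, \eqref{eq:prod} and Lemma~\ref{lem:g}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
In two dimensions, for every $r\ge1$,
\[
 \frac1{27}\,(2-\sqrt3)^{2r/3}\le\mu_U(r)\le160\,(2-\sqrt3)^{2r/3}.
\]
The ratio $\mu_U(r)/\mu_s(r)^{2/3}=\mu_U(r)/\mu_C(r)^{4/3}$ is bounded above and below by positive absolute constants.
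\end{theorem}

\begin{proof}
The first statement combines Theorems~\ref{thm:lower}(a) and~\ref{thm:upper}. The second follows because Lemma~\ref{lem:common} and Theorem~\ref{thm:upper} give $\tau^{r+1}\le\mu_s(r)=\mu_C(r)^2\le56\tau^r$.
\end{proof}

\begin{remark}
The narrow margin in \eqref{eq:margin} belongs to the problem and not to the proof. On the axis $\theta_2=0$ the component $v$ decouples, and a square root survives: Lemma~\ref{lem:char} gives $|1-\kappa m_1(\theta_1,0)|\le\muloc^2$ whenever $\cos\theta_1\in[-1,0]$. The function $1-\kappa m_1$ equals one at $\theta_1=0$. The argument of Lemma~\ref{lem:cheb} therefore yields $\mu_U(r)\ge T_{r+1}(3)^{-1/2}$. This bound decays at the rate $\sqrt2-1\approx0.4142$, only just below $\tau^{2/3}\approx0.4156$.
\end{remark}

\subsection{Higher dimensions}

For the MAC scheme in $d$ dimensions, take $C^{-1}={\rm diag}(Q_1,\dots,Q_d)$ with stencils supported in $\{-r,\dots,r\}^d$. Put $m=\sum_js_j$ and $\Th=\{\bt:\max_js_j\ge\frac12\}$, and define $t_j$, $q_j$, $e_j$ and the optimum $\mu_U^{(d)}(r)$ as before. Formula \eqref{eq:schur} remains valid.

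In place of the identity \eqref{eq:key} we use the Oka--Cartan extension theorem \cite[Section 7.4]{Hor}: \emph{a holomorphic function on a closed complex submanifold of a Stein manifold extends holomorphically to the whole manifold.} Extending a function from a graph in order to approximate it by polynomials is a classical device due to Oka.

\begin{theorem}\label{thm:d}
For every fixed $d\ge2$, we have $\mu_U^{(d)}(r)\ge\frac1{27}\tau^{2r/3}$ and
\[
 \lim_{r\to\infty}\mu_U^{(d)}(r)^{1/r}=(2-\sqrt3)^{2/3}.
\]
\end{theorem}

\begin{proof}
On the plane $\theta_3=\dots=\theta_d=0$, the polynomial \eqref{eq:schur} is divisible by the cubic \eqref{eq:chi} of a two-dimensional scheme of radius $r$. So Theorem~\ref{thm:lower}(a) gives the lower bound.

For the upper bound, put $\beta=\prod_j(1-s_j)$, which lies in $[0,\frac12]$ on $\Th$. Let $\gamma=\log(1/\tau)$, so that $\cosh\gamma=2$, and define
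\[
 \Omega=\Big\{\bt\in(\mathbb C/2\pi\mathbb Z)^d:\sum_j|{\rm Im}\,\theta_j|<\gamma\Big\},\qquad
 \mathcal E=\Big\{\frac{1+\cos\varphi}4:|{\rm Im}\,\varphi|<\gamma\Big\}.
\]
The ellipse $\mathcal E$ lies in the disk $|\zeta|<\frac34$. In the coordinates $e^{i\theta_j}$, the set $\Omega$ is an analytic polyhedron in $(\mathbb C\setminus\{0\})^d$. So $\Omega\times\mathcal E$ is a Stein manifold.

\emph{Step 1: $m\ne0$ if $\bt\in\Omega$ and $\beta(\bt)\in\mathcal E$.} We have ${\rm Re}\,s_j\ge-\frac12(\cosh({\rm Im}\,\theta_j)-1)$, and $\cosh-1$ is superadditive on $[0,\infty)$. So for $\bt\in\Omega$, the negative parts of the numbers ${\rm Re}\,s_j$ have a sum $\eta<\frac12$. If $m=0$, the positive parts also sum to $\eta$. Then
\[
 |\beta|\ge\prod_j(1-{\rm Re}\,s_j)\ge(1-\eta)(1+\eta)>\tfrac34,
\]
so $\beta\notin\mathcal E$.

\emph{Step 2: approximation of $f=1/(m(1-\beta))$.} By Step 1, $f$ is holomorphic on the closed submanifold $\{(\bt,\zeta)\in\Omega\times\mathcal E:\zeta=\beta(\bt)\}$. Let $\Phi$ be a holomorphic extension to $\Omega\times\mathcal E$, and expand
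\[
 \Phi\Big(\bt,\frac{1+\cos\varphi}4\Big)=\sum_{\boldsymbol k\in\mathbb Z^d,\ l\ge0}a_{\boldsymbol kl}\,e^{i\boldsymbol k\cdot\bt}\cos l\varphi .
\]
Fix $0<\gamma'<\gamma$. Shift the contour by $\gamma'$ in $\varphi$ and in one coordinate $\theta_j$ for which $|k_j|$ is largest. This gives $a_{\boldsymbol kl}=O(e^{-\gamma'(|\boldsymbol k|_\infty+l)})$. Keep the terms with $|\boldsymbol k|_\infty+l\le r-2$ and replace $\cos l\varphi$ by $T_l(4\beta-1)$. Then take the real part and average over the sign changes of the $\theta_j$. The result is a real polynomial $H_r$ of degree at most $r-2$ in each $s_j$. Since $\gamma'$ was arbitrary, $\max_{\Th}|f-H_r|\le\tau^{r-o(r)}$.

\emph{Step 3: the stencils.} Let $\ell_j=\prod_{i<j}(1-s_i)$, so that $\sum_js_j\ell_j=1-\beta$. The polynomials
\[
 q_j=\ell_jR_r(\beta)+(1-\beta-m\ell_j)H_r
\]
define stencils of radius $r$. The terms with $H_r$ cancel in $\sum_js_jq_j$. Hence $F:=\sum_jt_je_j$ equals $F_r(\beta)$ and satisfies \eqref{eq:F}. Furthermore,
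\[
 \frac1m-q_j=\frac{\ell_jF}{1-\beta}+(1-\beta-m\ell_j)(f-H_r),
\]
so $\varepsilon:=\max_j\max_{\Th}|e_j|\le\tau^{r-o(r)}$.

Take $\sigma=\omega=1$, and let $z$ be an eigenvalue of $\widetilde{\mathcal S}$ at a high frequency with $|z|>2\varepsilon$. By \eqref{eq:schur},
\[
 z=(z-1)\sum_j\frac{t_je_j}{z-e_j}=(z-1)\Big(\frac Fz+\sum_j\frac{t_je_j^2}{z(z-e_j)}\Big).
\]
Thus $|z|^3\le(1+|z|)(|F||z|+2\varepsilon^2)$. For large $r$ this forces $|z|<1$, and then $|z|\le2\max(|F|^{1/2},\varepsilon^{2/3})$. All eigenvalues are therefore bounded in modulus by $\tau^{2r/3-o(r)}$.
\end{proof}

\section{Cost comparison}\label{sec:cost}

Table~\ref{tab} places the two-dimensional results next to the earlier ones.

\begin{table}[ht]
\centering
\caption{Smoothing factors of $\sigma$-Uzawa relaxation with standard coarsening}\label{tab}
\smallskip
\begin{tabular}{l|l|l}
\hline
Velocity stencils & Smoothing factor & Source\\
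\hline
Jacobi & $\sqrt{3/5}\approx0.775$ & \cite{HM}\\
Mass stencil & $\sqrt{1/3}\approx0.577$ & \cite{He21}\\
Best common nine-point stencil & $\approx0.399$ & \cite{HLW}, Remark~\ref{rem:hlw}\\
Nine-point pair \eqref{eq:nine} & $\sqrt{1/7}\approx0.378$ & Theorem~\ref{thm:nine}\\
Any nine-point pair with grid symmetries & $>0.349$ & Theorem~\ref{thm:ninelower}\\
\hline
Best common stencil of radius $r$ & $\Theta\big((2-\sqrt3)^{r/2}\big)$ & Lemma~\ref{lem:common}, Theorem~\ref{thm:upper}\\
Best pair of radius $r$ & $\Theta\big((2-\sqrt3)^{2r/3}\big)$ & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\end{table}

A sweep applies one stencil to each velocity component, whether or not the two are equal. If work is counted by stencil entries, a pair therefore costs the same as a common stencil of the same radius. This count ignores savings from the tensor-product structure of the mass stencil.

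In terms of the smoothing factor, one sweep with \eqref{eq:nine} is worth $\log7/\log3\approx1.77$ mass-based Uzawa sweeps. Two Uzawa sweeps are estimated in \cite{He21} to cost slightly more than one inexact Braess--Sarazin sweep, and there they give the same factor $\frac13$. With \eqref{eq:nine}, two sweeps give $\frac17\approx0.143$. Distributive and Braess--Sarazin relaxation built on a common nine-point stencil $Q$ have an eigenvalue of the form $1-c\,\widetilde Q\widetilde A_s$ \cite{He21}, so one sweep of either cannot go below $\mu_s(1)\approx0.1595$.

For wide stencils, a pair reaches a prescribed small smoothing factor with asymptotically $\frac34$ of the radius that a common stencil needs, and hence with $\frac9{16}$ of the entries. The constants in Theorem~\ref{thm:main} have not been optimized, and its upper bound is informative only for fairly large $r$.

\section{Conclusion}\label{sec:concl}

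We have determined, up to absolute constants, the best LFA smoothing factor of $\sigma$-Uzawa relaxation for the two-dimensional MAC scheme with standard coarsening, when each velocity component is relaxed by a stencil of radius $r$. It is the two-thirds power of the best scalar factor. The square root found for Jacobi-based and mass-based relaxation is a consequence of treating both components alike. The exponential rate is the same in all dimensions $d\ge2$, and with nine-point stencils the value $\sqrt{1/3}$ improves to $\sqrt{1/7}$.

These results concern the symbols of the smoothers. We have not analyzed two-grid convergence or boundary effects, and we report no numerical experiments. The exact nine-point optimum remains open. Our lower bounds also do not cover stencils that couple the velocity components, or damped sweeps in which $\sigma$ is replaced by a general pressure operator.

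\begin{thebibliography}{99}

\bibitem{BPV}
J.~H. Bramble, J.~E. Pasciak, and A.~T. Vassilev, \emph{Analysis of the inexact Uzawa algorithm for saddle point problems}, SIAM J. Numer. Anal., 34 (1997), pp.~1072--1092.

\bibitem{GNOR}
F.~J. Gaspar, Y.~Notay, C.~W. Oosterlee, and C.~Rodrigo, \emph{A simple and efficient segregated smoother for the discrete Stokes equations}, SIAM J. Sci. Comput., 36 (2014), pp.~A1187--A1206.

\bibitem{GH}
C.~Greif and Y.~He, \emph{A closed-form multigrid smoothing factor for an additive Vanka-type smoother applied to the Poisson equation}, arXiv:2111.03190, 2021.

\bibitem{He21}
Y.~He, \emph{Novel mass-based multigrid relaxation schemes for the Stokes equations}, arXiv:2111.04922, 2021.

\bibitem{He22}
Y.~He, \emph{Optimal smoothing factor with coarsening by three for the MAC scheme for the Stokes equations}, arXiv:2203.04474, 2022.

\bibitem{HLW}
Y.~He, J.~Liu, and X.-S. Wang, \emph{Optimized sparse approximate inverse smoothers for solving Laplacian linear systems}, arXiv:2206.05543, 2022.

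\bibitem{HM}
Y.~He and S.~P. MacLachlan, \emph{Local Fourier analysis of block-structured multigrid relaxation schemes for the Stokes equations}, Numer. Linear Algebra Appl., 25 (2018), e2147.

\bibitem{Hor}
L.~H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.

\bibitem{MMN}
J.~F. Maitre, F.~Musy, and P.~Nigon, \emph{A fast solver for the Stokes equations using multigrid with a Uzawa smoother}, in Advances in Multi-Grid Methods, Vieweg, 1985, pp.~77--83.

\bibitem{TOS}
U.~Trottenberg, C.~W. Oosterlee, and A.~Sch\"uller, \emph{Multigrid}, Academic Press, 2001.

\bibitem{Varga}
R.~S. Varga, \emph{Matrix Iterative Analysis}, 2nd ed., Springer, 2000.

\end{thebibliography}

\end{document}
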